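\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Wa}{\mathcal{W}_1}
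\newcommand{\bF}{\bar F}

\begin{document}

\title[Stable approximation of many-server queues in steady state]{Optimal rates for the steady-state $\alpha$-stable approximation of many-server queues with heavy-tailed arrivals and abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Piecewise $\alpha$-stable Ornstein--Uhlenbeck (OU) processes model many-server queues with heavy-tailed arrivals. We bound the steady-state error of this model for the single-class $GI^X/GI/n+GI$ queue. The interarrival times or batch sizes have Pareto-type tails of index $\alpha\in(1,2)$ and satisfy a second-order condition, and the interarrival times are unbounded. The service law has finite variance and an absolutely continuous component. The patience hazard rate lies between two positive constants and is Lipschitz at zero. In heavy traffic with arrival rate $\lambda$, the scaled number of customers is within $O(\lambda^{-\min\{2-\alpha,(\alpha-1)^2\}/\alpha})$, in Wasserstein-1 distance, of the ergodic measure of a stable-driven convolution equation. For phase-type service this equation reduces to a piecewise OU process. With Poisson batch epochs and exponential patience the error is $O(\lambda^{1-2/\alpha})$, uniformly in the number of servers. Neither exponent can be improved. For Pareto interarrival times and exponential service, the exact rate has a phase transition when $\alpha$ is the golden ratio.
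\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many-server queues whose arrivals have infinite variance are approximated in heavy traffic by piecewise $\alpha$-stable Ornstein--Uhlenbeck (OU) processes. Suppose that the service time has the phase-type tail $\mathbf e'\rme^{-\mathbf Ma}\mathbf v$, where $\mathbf e=(1,\dots,1)'$, and that waiting customers abandon at rate $\gamma>0$. The approximating stochastic differential equation (SDE) is then
\begin{equation}\label{e:SDE}
\dif\mathbf X_t=\big[\ell\mathbf v-\mathbf M\big(\mathbf X_t-(\mathbf e'\mathbf X_t)^+\mathbf v\big)-\gamma(\mathbf e'\mathbf X_t)^+\mathbf v\big]\dif t+\mathbf v\dif Z(t),
\end{equation}
where $Z$ is a stable process of index $\alpha\in(1,2)$. Jin, Pang, Wang and Xu \cite{JPWX} constructed an Euler--Maruyama (EM) scheme for the ergodic measures of SDEs with drifts of this kind. The reason for computing such a measure is that it should be close to the steady state of the queue. This paper determines how close it is.

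We consider a non-idling first-come first-served (FCFS) queue with $n$ servers. Batches of customers arrive at the epochs of a stationary renewal process. The batch sizes are distributed as $B\in\{1,2,\dots\}$, with $b=\E B$. The gaps between batches are distributed as $b\xi/\lambda$, where $\xi>0$ and $\E\xi=1$, so customers arrive at rate $\lambda$. Service times have law $F$. A customer abandons if her patience time expires before her service starts. All gaps, batch sizes, service times and patience times are independent. The following assumptions are always in force.

\begin{assumption}\label{a:arr}
The variable $\xi$ is unbounded. For some $\alpha\in(1,2)$ and $c_+,c_-\ge0$ with $c_++c_->0$,
\begin{equation}\label{e:tail}
\int_0^\infty z\Big(\big|\PP(B>z)-bc_+z^{-\alpha}\big|+\big|\PP(b\xi>z)-bc_-z^{-\alpha}\big|\Big)\dif z<\infty .
\end{equation}
\end{assumption}

If $c_+=0$, the condition on $B$ says that it has finite variance, and likewise for $c_-$ and $\xi$. The basic example is $B=1$ with Pareto gaps.

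\begin{assumption}\label{a:ser}
\begin{itemize}
\item[(i)] $F$ is a law on $(0,\infty)$ with mean $1$, finite variance and a nonzero absolutely continuous component.
\item[(ii)] The patience time has a hazard rate $q$ such that $\gamma_1\le q(a)\le\gamma_2$ and $|q(a)-\gamma|\le Ca$ for all $a\ge0$, where $\gamma_1,\gamma_2,\gamma,C$ are positive constants.
\end{itemize}
\end{assumption}

The queue has a unique stationary version (Lemma \ref{l:queue}). Let $N(t)$ be its number of customers, and put
\[
X_\lambda(t)=\lambda^{-1/\alpha}(N(t)-n),\qquad \ell=\lambda^{-1/\alpha}(\lambda-n).
\]
Let $Z$ be the centered stable process whose L\'evy measure satisfies $\nu((z,\infty))=c_+z^{-\alpha}$ and $\nu((-\infty,-z))=c_-z^{-\alpha}$ for $z>0$. With $\bF$ the tail of $F$, we compare $X_\lambda$ with the solution of
\begin{equation}\label{e:lim}
X(t)=\ell+\int_{-\infty}^t\bF(t-s)\dif Z(s)+\int_0^\infty X^+(t-a)\,\kappa(\dif a),
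\end{equation}
where $\kappa(\dif a)=F(\dif a)-\gamma\bF(a)\dif a$. By Lemma \ref{l:Psi}, this equation has a unique solution of at most linear growth. The solution is stationary, and we call $\mu_\ell=\cL(X(0))$ its ergodic measure. If $F$ is of phase type, its density is $\mathbf e'\rme^{-\mathbf Ma}\mathbf{Mv}$, and
\[
\mathbf X_t=\int_{-\infty}^t\rme^{-\mathbf M(t-s)}\big\{\mathbf v(\ell\dif s+\dif Z(s))+(\mathbf{Mv}-\gamma\mathbf v)X^+(s)\dif s\big\}
\]
is a stationary solution of \eqref{e:SDE} with $\mathbf e'\mathbf X=X$.

\subsection{Related works}

{\it Many-server queues with heavy-tailed arrivals.} Pang and Whitt \cite{PW} proved stable process limits on finite time intervals for exponential service. The ergodicity of the limiting SDEs is studied in \cite{APS}, and their simulation in \cite{JPWX}. Without abandonment, Hurvich and Reed \cite{HR} found the steady-state limit for deterministic service, and Goldberg and Li \cite{GL} proved tightness for general service.

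The closest work is that of Jin, Pang, Pei and Xu \cite{JPPX}. They treat the Markovian queue with Poisson epochs, truncated power-law batches, and exponential service and patience. For $\alpha\in(1,2)$ their Wasserstein-1 bound is at best of order $n^{1/2-1/\alpha}$. They also cover $\alpha\le1$ and limits with truncated jumps, which we do not. They point out that the steady-state approximation for heavy-tailed renewal arrivals had not been treated, even for exponential service.

{\it Steady-state approximation with light tails.} Dai, Dieker and Gao \cite{DDG} proved the interchange of limits for $GI/Ph/n+M$ queues, building on the Lyapunov functions of \cite{DG}. They note that the Lipschitz constant available for the many-server solution map depends on the time horizon. Aghajani and Ramanan \cite{AR} treated $GI/GI/n$ queues. Rates from Stein's method are given in \cite{BD} for $M/Ph/n+M$ queues, and bounds that are uniform in the load are given in \cite{BDF} for Erlang models. Convolution equations such as \eqref{e:lim}, with Gaussian input, are due to Reed \cite{Reed} and to Mandelbaum and Mom\v{c}ilovi\'c \cite{MM}.

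{\it Stable approximation and the Lindeberg principle.} The order $k^{1-2/\alpha}$ is the Wasserstein-1 rate in the stable central limit theorem for $k$ Pareto-type summands; see Xu \cite{Xu}. Replacing the noise one time step after another is the method of \cite{CSX,PP,JPWX}. Differentiation with respect to a jump is a classical way to obtain smoothness; see \cite{Bismut,NS}.

\subsection{Our contributions and main results}

The first result needs no heavy-traffic condition.

\begin{theorem}\label{t:poisson}
Suppose that $\xi$ is exponential and $q\equiv\gamma$. There is a constant $C$ such that, for all $n\ge1$ and $\lambda>0$,
\[
\Wa\big(\cL(X_\lambda(0)),\mu_\ell\big)\le C\lambda^{1-2/\alpha}.
\]
\end{theorem}

This rate is the square of the rate in \cite{JPPX}, and the service law is general. The second result allows renewal epochs and general patience. Let $\alpha_*=(1+\sqrt5)/2$ and
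\[
\beta_\alpha=\frac{\min\{2-\alpha,(\alpha-1)^2\}}{\alpha}=
\begin{cases}(\alpha-1)^2/\alpha,&1<\alpha\le\alpha_*,\\ (2-\alpha)/\alpha,&\alpha_*\le\alpha<2.\end{cases}
\]

\begin{theorem}\label{t:renewal}
For every $\ell_0>0$ there is a constant $C$ such that, for all $n\ge1$ and $\lambda\ge1$ with $|\ell|\le\ell_0$,
\[
\Wa\big(\cL(X_\lambda(0)),\mu_\ell\big)\le C\lambda^{-\beta_\alpha}.
\]
\end{theorem}

The third result shows that both exponents are optimal. When working in the setting of Theorem \ref{t:poisson} we put $J=B$, and otherwise we put $J=B-b\xi$. Define
\begin{equation}\label{e:Sigma}
\Sigma=1+2\int_0^\infty z\big(b^{-1}\PP(|J|>z)-(c_++c_-)z^{-\alpha}\big)\dif z .
\end{equation}
The integral converges absolutely by Lemma \ref{l:gen}.

\begin{theorem}\label{t:lower}
Fix $\ell\in\R$ and let $n,\lambda\to\infty$ with $n=\lambda-\ell\lambda^{1/\alpha}$.
\begin{itemize}
\item[(i)] If $c_->0$, then $\liminf\lambda^{(\alpha-1)^2/\alpha}\,\Wa(\cL(X_\lambda(0)),\mu_\ell)>0$.
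\item[(ii)] Suppose that $F$ is exponential and $\Sigma\ne0$. If the hypotheses of Theorem \ref{t:poisson} hold, or if $\alpha>\alpha_*$, then $\liminf\lambda^{2/\alpha-1}\,\Wa(\cL(X_\lambda(0)),\mu_\ell)>0$.
\end{itemize}
\end{theorem}

Thus, for heavy-tailed gaps and $\alpha\le\alpha_*$, the error has exact order $\lambda^{-\beta_\alpha}$ for all service and patience laws in Assumption \ref{a:ser}. For the Pareto$/M/n+GI$ queue it has this exact order for every $\alpha\in(1,2)$; see Example \ref{ex:pareto}. Below $\alpha_*$, the error is governed by gaps as long as a service time, which free a positive fraction of the servers. Above $\alpha_*$, it is governed by the finite-variance fluctuations that the stable limit discards. The lower bound in (ii) is proved only for exponential service.

\begin{remark}
If $F$ is exponential and $c_+=c_-$, then \eqref{e:SDE} is the one-dimensional SDE of \cite{JPWX}. Under the step size conditions of that paper, its Theorem 1.3 puts the $k$-th EM iterate within $O(\eta_k^{1/\alpha})$ of $\mu_\ell$ in $\Wa$, where $\eta_k$ is the $k$-th step size. By Theorem \ref{t:renewal}, the iterate is then within $O(\lambda^{-\beta_\alpha}+\eta_k^{1/\alpha})$ of the scaled queue itself.
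\end{remark}

In general $X_\lambda$ and $X$ are not Markov, and the quadratic dissipation used in \cite{JPWX} is not available. Two estimates take the place of these tools. First, we represent the linearized equation by a random walk that mixes service steps and patience steps. Coupling two such walks gives a Lipschitz bound for the solution map that is uniform in time. Second, we integrate by parts in the largest recent jump of $Z$. The solution is monotone in this jump, so its derivatives have bounded variation although $x^+$ is not smooth. This gives a second-order bound with no loss from mollification.

\subsection{Notations}

Positive constants $C,c$ may depend on $\alpha$ and on the laws of $\xi$, $B$ and the service and patience times. In Sections \ref{s:renewal} and \ref{s:lower} and in Appendix \ref{app:B} they may also depend on $\ell_0$ or on the fixed $\ell$. They do not otherwise depend on $n$ or $\lambda$. We write
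\[
\e=\lambda^{1-2/\alpha},\qquad \delta=\lambda^{-(\alpha-1)^2/\alpha}+\lambda^{-(\alpha-1)/\alpha^2}.
\]
The law of $Y$ is $\cL(Y)$. The distance $\Wa(\mu,\mu')$ is the supremum of $|\mu(h)-\mu'(h)|$ over $1$-Lipschitz $h$. It suffices to take $h\in C^2(\R)$ with $|h'|\le1$ and $h''$ bounded, and we call these \emph{test functions}.

We also write $F$ for the distribution function. We set $\bF=1-F$ on $[0,\infty)$ and $\bF=0$ on $(-\infty,0)$. Let $\cC$ be the space of Borel functions $f:\R\to\R$ with $\sup_t|f(t)|/(1+|t|)<\infty$. Functions given only on $(-\infty,0]$ are extended by zero. For a measure $\rho$ on $[0,\infty)$, put $\rho*f(t)=\int f(t-a)\rho(\dif a)$. Convolution with $\bF(a)\dif a$ is written $\bF*f$. For $W\in\cC$ define
\[
\cI W(t)=\int_0^\infty\big(W(t)-W(t-a)\big)F(\dif a).
\]
For the processes below this equals $\int_{(-\infty,t]}\bF(t-s)\dif W(s)$. L\'evy processes and counting processes are two-sided and vanish at time $0$. For a counting process, $A(s,t]=A(t)-A(s)$.

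\section{Key ingredients for the proofs of the main results}\label{s:key}

This section collects an equation for the queue, first- and second-order estimates for the limit, and a comparison of generators. The proofs are in Appendix \ref{app:A}.

\subsection{A convolution equation for the queue}

Let $A$, $R$ and $K$ count arrivals, abandonments and entries into service. Put $Q=(N-n)^+$ and $\hat A(t)=\lambda^{-1/\alpha}(A(t)-\lambda t)$. Let $\Gamma(t)\in[\gamma_1,\gamma_2]$ be the average of $q$ over the elapsed waiting times of the customers in queue, with $\Gamma(t)=\gamma$ if $Q(t)=0$. Let $\tau_j$ be the entry times and $S_j$ the corresponding service times. With $\chi(S,a)=F(a)-\I_{\{S\le a\}}$, define
\begin{align*}
V_t(s)&=\lambda^{-1/\alpha}\sum_{\tau_j\le t}\chi(S_j,s-\tau_j),\\
M_t(s)&=-\lambda^{-1/\alpha}\int_{(-\infty,t]}\bF(s-r)\big(\dif R(r)-\Gamma(r)Q(r)\dif r\big).
\end{align*}
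Both are constant in $t$ for $t\ge s$. We denote these final values by $V(s)$ and $M(s)$.

\begin{lemma}\label{l:queue}
The queue has a unique version defined for all $t\in\R$. It is stationary and is a function of the past input. The functions $X_\lambda,\cI\hat A,V_t,M_t,V,M$ belong to $\cC$ almost surely, and
\begin{equation}\label{e:queue}
X_\lambda=\ell+\cI\hat A+V+M+F*X_\lambda^+-\bF*(\Gamma X_\lambda^+).
\end{equation}
There is a filtration, containing the whole arrival process, in which $V_t(s)$ and $M_t(s)$ are martingales in $t$ for every $s$. For $-\infty\le t'<t$, with $V_{-\infty}=M_{-\infty}=0$,
\begin{equation}\label{e:var}
\max\big\{\E|V_t(s)-V_{t'}(s)|^2,\ \E|M_t(s)-M_{t'}(s)|^2\big\}\le\e\int_{t'}^t\bF(s-r)\dif r .
\end{equation}
Moreover, $\E M(0)^2\le\gamma_2\lambda^{-1/\alpha}\E X_\lambda^+(0)$.
\end{lemma}

\subsection{A resolvent bound that is uniform in time}

For Borel functions $u:\R\to[0,1]$ and $\Gamma:\R\to[\gamma_1,\gamma_2]$, consider the linear equation
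\begin{equation}\label{e:lin}
D=\varphi+F*(uD)-\bF*(\Gamma uD).
\end{equation}
We call $\varphi$ the input and $u$ the coefficient. When $\Gamma$ is not mentioned it equals $\gamma$, and the equation reads $D=\varphi+\kappa*(uD)$.

\begin{lemma}\label{l:res}
There is a measure $\rho$ on $[0,\infty)$, depending only on $F,\gamma_1,\gamma_2$, with $\rho(\{0\})\ge1$ and $\int(1+a)\rho(\dif a)<\infty$, that has the following property. For all $u,\Gamma$ and $\varphi\in\cC$, equation \eqref{e:lin} has a unique solution in $\cC$. It has the form
\[
D(t)=\int\varphi(t-a)\,\Theta_t(\dif a),
\]
where the signed measures $\Theta_t$ do not depend on $\varphi$ and satisfy $|\Theta_t|\le\rho$.
\end{lemma}

\begin{lemma}\label{l:Psi}
For each $y\in\cC$, the equation $x=y+\kappa*x^+$ has a unique solution $x=\Psi(y)$ in $\cC$, and
\begin{equation}\label{e:Lip}
|\Psi(y)-\Psi(y')|\le\rho*|y-y'| .
\end{equation}
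In particular, $X=\Psi(\ell+\cI Z)$ is the unique solution of \eqref{e:lim} with paths in $\cC$. It is stationary and integrable.
\end{lemma}

\subsection{Smoothing by the largest jump}

Put $\bar\kappa=F+\gamma_2\bF(a)\dif a$, and fix $a_0>0$ with $\bar\kappa([0,a_0])\le1/5$.

\begin{lemma}\label{l:mono}
Let $y\in\cC$, $\tau\in\R$ and $X_z=\Psi(y+z\bF(\cdot-\tau))$. For $s<\tau$, the value $X_z(s)$ does not depend on $z$. For $s\in[\tau,\tau+a_0]$ and $z\ne z'$,
\[
\frac12\le\frac{X_{z'}(s)-X_z(s)}{z'-z}\le\frac54 .
\]
\end{lemma}

Given a time interval of length $a$, let $\zeta$ be the jump of $Z$ of largest modulus in it, $\tau$ the time of this jump, and $\zeta_*$ the second largest modulus. Let $\cH$ be generated by $\tau$, the sign of $\zeta$, and all other jumps of $Z$. The map $z\mapsto a(c_++c_-)|z|^{-\alpha}$ turns the jumps in the interval into a unit Poisson process. Hence
\begin{equation}\label{e:jump}
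\PP(|\zeta|>z\mid\cH)=(\zeta_*/z)^\alpha\quad(z\ge\zeta_*),\qquad \E[1/\zeta_*]=Ca^{-1/\alpha}.
\end{equation}
The process $\cI Z-\zeta\bF(\cdot-\tau)$ is $\cH$-measurable, so Lemma \ref{l:mono} applies conditionally on $\cH$.

For a test function $h$, $t\le0$ and $y\in\cC$, define
\[
U_t(y)=\E\,h\big(\Psi(y+\cI[Z(\cdot\vee t)])(0)\big).
\]
This functional plays the role of the semigroup. Put $\rho_1=\rho+\rho*\bar\kappa$ and $w(a)=1+a^{-1/\alpha}$, and for $f\ge0$ let
\[
\cQ_t(f)=\int_{[0,-t)}w(-t-a)\,(\rho*f)(-a)\,\rho_1(\dif a).
\]

\begin{lemma}\label{l:second}
For $t<0$ and $y\in\cC$ there is a signed measure $\pi_{t,y}$ with $|\pi_{t,y}|\le\rho$ such that, for every $\varphi\in\cC$ vanishing on $(-\infty,t]$,
\[
\Big|U_t(y+\varphi)-U_t(y)-\int\varphi(-a)\,\pi_{t,y}(\dif a)\Big|\le C\cQ_t(\varphi^2).
\]
The constant $C$ does not depend on $t$, $y$, $\varphi$ or $h$.
\end{lemma}

\subsection{Comparison of generators}

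Let $L$ be a centered compound Poisson process with L\'evy measure $\nu_\lambda=(\lambda/b)\PP(\lambda^{-1/\alpha}J\in\cdot)$. Let $\cG_\lambda$ and $\cG$ be the generators of $L$ and $Z$. Put $e_\pm(z)=b^{-1}\PP(\pm J>z)-c_\pm z^{-\alpha}$.

\begin{lemma}\label{l:gen}
The tails of $B$, $\xi$ and $|J|$ are at most $Cz^{-\alpha}$, and $\int_0^\infty z|e_\pm(z)|\dif z<\infty$. If $g$ and $g'$ are Lipschitz, then for $\Delta>0$,
\[
|\E g(L(\Delta))-\E g(Z(\Delta))|\le C\e\Delta\operatorname{Lip}(g').
\]
If $g\in C_c^\infty(\R)$, then $\e^{-1}(\cG_\lambda-\cG)g\to\frac12(\Sigma-1)g''$ uniformly as $\lambda\to\infty$.
\end{lemma}

\section{Proof of Theorem \ref{t:poisson}}\label{s:poisson}

\subsection{The strategy of the proof}

The terms $V$ and $M$ in \eqref{e:queue} are $O(\sqrt\e)$, so removing them by \eqref{e:Lip} would cost $\sqrt\e$. To obtain $\e$, we remove them in short time steps and use the fact that each increment is centered. In the same steps we replace $L$ by $Z$. The following form of the argument also serves for Theorem \ref{t:renewal}.

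\begin{proposition}\label{p:lind}
Let $(m_t)_{t\le0}$ be random elements of $\cC$, with $m_{-\infty}=0$. Suppose that for all $t'<t\le0$ and $s\le0$:
\begin{itemize}
\item[(a)] $L(t)-L(t')$ is independent of the $\sigma$-field generated by $m_{t'}$ and the increments of $L$ before $t'$;
\item[(b)] $\E[m_t(s)-m_{t'}(s)\mid L,m_{t'}]=0$;
\item[(c)] $\E|m_t(s)-m_{t'}(s)|^2\le C_0\e\int_{t'}^t\bF(s-r)\dif r$, also for $t'=-\infty$.
\end{itemize}
Then, with $C$ independent of $\ell$ and $\lambda$,
\[
\Wa\big(\cL(\Psi(\ell+\cI L+m_0)(0)),\mu_\ell\big)\le C(1+C_0)\e .
\]
\end{proposition}

\begin{proof}
Take $Z$ independent of $(L,m)$, fix a test function $h$, and put $Y_t=\ell+\cI[L(\cdot\wedge t)]+m_t$. Then
\[
\E U_0(Y_0)=\E h\big(\Psi(\ell+\cI L+m_0)(0)\big).
\]
For $W=L$ or $Z$, the function $a\mapsto\E|W(a)|$ is increasing and has at most linear growth, and
\[
\E|\cI[W(\cdot\wedge t)](s)|\le\int\I_{\{a>s-t\}}\E|W(a)|\,F(\dif a).
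\]
By (c), \eqref{e:Lip} and dominated convergence, $\E U_t(Y_t)\to\mu_\ell(h)$ as $t\to-\infty$. We bound the increments of $\E U_t(Y_t)$ along a grid.

\emph{Step 1: the grid.} Let $\varphi_t=\bF(\cdot-t)\I_{(t,0]}$ and $k(t)=\cQ_t(\varphi_t)$. The function $\rho*\bF$ is bounded and integrable, and $1/\alpha<1$. Hence
\[
\int_{-\infty}^0k(t)\dif t\le\rho_1([0,\infty))\int_0^\infty w(a)\,(\rho*\bF)(a)\dif a\le C.
\]
Given $\Delta>0$, let $t_i=-(i+\omega)\Delta$ for $i\ge0$. By averaging over $\omega\in(0,1)$, we can choose $\omega$ so that
\begin{equation}\label{e:grid}
\Delta\sum_{i\ge0}k(t_i)\le C .
\end{equation}

\emph{Step 2: discretization.} Let $t=t_i$, $t'=t_{i+1}$ and $W_i=W(t)-W(t')$, where $W=L$ or $Z$. The $L^1(\PP)$ norm of
\[
\cI[W((\cdot\vee t')\wedge t)](s)-W_i\varphi_t(s)
\]
is zero for $s\le t'$, is at most $\E|W(\Delta)|$ for $t'<s\le t$, and is at most $F((s-t,s-t'))\,\E|W(\Delta)|$ for $t<s\le0$. For each $s\le0$, these norms sum over $i$ to at most $2\E|W(\Delta)|$.

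Put $\psi_i=(m_t-m_{t'})\I_{(t,0]}$. By (c), for $s\le0$ the $L^1(\PP)$ norm of $(m_t-m_{t'}-\psi_i)(s)$ is at most $(C_0\e\Delta)^{1/2}\I_{(t',t]}(s)$. Therefore \eqref{e:Lip} gives
\begin{equation}\label{e:step}
\E U_t(Y_t)-\E U_{t'}(Y_{t'})=\E U_t(Y_{t'}+L_i\varphi_t+\psi_i)-\E U_t(Y_{t'}+Z_i\varphi_t)+o_i,
\end{equation}
where $\sum_i|o_i|\to0$ as $\Delta\to0$ with $\lambda$ fixed. In the same way, $\E U_0(Y_0)-\E U_{t_0}(Y_{t_0})\to0$.

\emph{Step 3: removing $\psi_i$.} Apply Lemma \ref{l:second} with $y=Y_{t'}+L_i\varphi_t$ and $\varphi=\psi_i$. The measure $\pi_{t,y}$ is determined by $(L,m_{t'})$ and is dominated by $\rho$. So the linear term has mean zero, by (b) and Fubini's theorem. By (c) and the monotonicity of $\bF$ on $[0,\infty)$, we have $\E\psi_i^2\le C_0\e\Delta\varphi_t$. Thus
\[
\big|\E U_t(Y_{t'}+L_i\varphi_t+\psi_i)-\E U_t(Y_{t'}+L_i\varphi_t)\big|\le CC_0\e\Delta k(t).
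\]

\emph{Step 4: replacing $L_i$ by $Z_i$.} By (a), both variables are independent of $Y_{t'}$. Condition on $Y_{t'}$ and put $g(z)=U_t(Y_{t'}+z\varphi_t)$. This function is Lipschitz. Since $\varphi_t^2\le\varphi_t$, Lemma \ref{l:second} shows that it is differentiable and that
\[
|g(z')-g(z)-g'(z)(z'-z)|\le Ck(t)(z'-z)^2 .
\]
Exchanging $z$ and $z'$ and adding gives $\operatorname{Lip}(g')\le Ck(t)$. By Lemma \ref{l:gen}, the replacement costs at most $C\e\Delta k(t)$.

Sum \eqref{e:step} over $i$, use \eqref{e:grid}, and let $\Delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:poisson}}

\begin{proof}
Here $\hat A$ is a centered compound Poisson process with L\'evy measure $\nu_\lambda$, so we take $L=\hat A$. Since $\Gamma\equiv\gamma$, equation \eqref{e:queue} says that $X_\lambda=\Psi(\ell+\cI L+V+M)$. Put $m_t=V_t+M_t$. It depends only on the customers who have arrived by time $t$, which gives (a). Lemma \ref{l:queue} gives (b), and gives (c) with $C_0=4$. Proposition \ref{p:lind} now proves the theorem.
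\end{proof}

\section{Proof of Theorem \ref{t:renewal}}\label{s:renewal}

\subsection{The strategy of the proof}

Let $J=B-b\xi$, $\lambda\ge1$ and $|\ell|\le\ell_0$. We reduce the problem to Proposition \ref{p:lind} by three pathwise approximations, proved in Appendix \ref{app:B}. The first replaces the renewal input by a L\'evy process.

\begin{lemma}\label{l:arr}
The process $L$ can be constructed on $(-\infty,0]$ from the arrival process and an independent Poisson process $\Pi$, so that
\[
\E|\hat A(s)-L(s)|+\E|\cI\hat A(s)-\cI L(s)|\le C(1+|s|)\delta,\qquad s\le0 .
\]
Moreover, $\E|\hat A(s)|\le C$ for $|s|\le1$.
\end{lemma}

The second replaces the hazard rate of the patience time by $\gamma$.

\begin{lemma}\label{l:pat}
We have $\E|X_\lambda(0)|\le C$ and $\E\big[|\Gamma(0)-\gamma|X_\lambda^+(0)\big]\le C\delta$.
\end{lemma}

The coupling in Lemma \ref{l:arr} does not respect the direction of time, so condition (a) may fail for $V$. The third approximation replaces $V$ by a process independent of $L$.

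\begin{lemma}\label{l:dec}
On an extended probability space there are a uniformly shifted lattice $(\sigma_j)_{j\in\mathbb Z}$ of spacing $1/n$ and i.i.d.\ variables $S_j^*$ with law $F$, independent of the lattice, with the following properties. The family $(\sigma_j,S_j^*)$ is independent of $(A,\Pi)$, and
\[
V^*(s)=\lambda^{-1/\alpha}\sum_j\chi(S_j^*,s-\sigma_j)
\]
satisfies $\E|V(s)-V^*(s)|^2\le C\lambda^{-1/\alpha}$ for all $s$.
\end{lemma}

\subsection{Proof of Theorem \ref{t:renewal}}

\begin{proof}
By \eqref{e:queue},
\[
X_\lambda=\Psi\big(\ell+\cI\hat A+V+M-\bF*((\Gamma-\gamma)X_\lambda^+)\big).
\]
Put $X^*=\Psi(\ell+\cI L+V^*)$. By Lemmas \ref{l:queue} and \ref{l:pat}, $\E|M(s)|\le C\lambda^{-1/(2\alpha)}$. Also $\lambda^{-1/(2\alpha)}\le\delta$, because $(\alpha-1)/\alpha<1/2$. The three lemmas above, stationarity and \eqref{e:Lip} give
\begin{equation}\label{e:reduce}
\E|X_\lambda(0)-X^*(0)|\le C\delta\int(1+a)\rho(\dif a)\le C\delta .
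\end{equation}

Let $m_t(s)=\lambda^{-1/\alpha}\sum_{\sigma_j\le t}\chi(S_j^*,s-\sigma_j)$. Its paths are in $\cC$, by the argument given for $V_t$ in the proof of Lemma \ref{l:queue}. Conditions (a) and (b) of Proposition \ref{p:lind} follow from independence. Condition (c) holds with $C_0=n/\lambda\le1+\ell_0$. Hence
\[
\Wa\big(\cL(X_\lambda(0)),\mu_\ell\big)\le C(\delta+\e).
\]

It remains to compare exponents. The number $\alpha_*$ is the positive root of $\alpha^2-\alpha-1$. Hence $(\alpha-1)/\alpha\ge(\alpha-1)^2$ for $\alpha\le\alpha_*$, and $(\alpha-1)/\alpha>2-\alpha$ for $\alpha>\alpha_*$. Consequently
\begin{equation}\label{e:exp}
\delta+\e\le3\lambda^{-\beta_\alpha},\qquad\text{and}\qquad\delta=o(\e)\ \text{ as }\lambda\to\infty\text{ if }\alpha>\alpha_* .
\end{equation}
This proves the theorem.
\end{proof}

\section{Optimality of the error bounds}\label{s:lower}

\begin{proof}[Proof of Theorem \ref{t:lower}]
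(i) Let $\zeta$ be the largest jump of $Z$ in $(-a_0,0)$, as in \eqref{e:jump}. Let $X_0$ be the solution of \eqref{e:lim} with this jump removed. Since $c_->0$, for a large constant $k$ the event
\[
E=\{\zeta<0,\ 1/k\le\zeta_*\le k,\ X_0(0)\le k\}\in\cH
\]
has positive probability. On $E$, Lemma \ref{l:mono} gives $X(0)\le k-|\zeta|/2$. By \eqref{e:jump}, $\PP(X(0)<-z)\ge cz^{-\alpha}$ for $z\ge1$.

The $1$-Lipschitz function $h(x)=(-x-n\lambda^{-1/\alpha})^+$ vanishes at $X_\lambda(0)$, because $N(0)\ge0$. For large $\lambda$, the distance is therefore at least
\[
\mu_\ell(h)\ge c\int_{n\lambda^{-1/\alpha}}^\infty z^{-\alpha}\dif z\ge c\lambda^{-(\alpha-1)^2/\alpha}.
\]

(ii) In the setting of Theorem \ref{t:poisson} put $Y=X_\lambda$. Otherwise put $Y=X^*$, which suffices by \eqref{e:reduce} and \eqref{e:exp}. In both cases $Y$ is stationary on $(-\infty,0]$, and $\cL(Y(0))\to\mu_\ell$. Since $\bF(a)=\rme^{-a}$ for $a\ge0$, differentiating the equation for $Y$ gives
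\[
\dif Y=\big(\ell-Y+(1-\gamma)Y^+\big)\dif t+\dif L-\lambda^{-1/\alpha}(\dif P-\Lambda\dif t).
\]
Here $P$ is a simple counting process with intensity $\Lambda$ and no jumps in common with $L$. In the first case $P$ counts service completions and abandonments, and $\Lambda=N\wedge n+\gamma Q$. In the second case $P$ counts the points $\sigma_j+S_j^*$, and $\Lambda(t)=\#\{j:\sigma_j\le t<\sigma_j+S_j^*\}$. The quantity $\E|\Lambda(0)-n|$ is $O(\lambda^{1/\alpha})$ in the first case and $O(\sqrt n)$ in the second. So $\Lambda(0)/\lambda\to1$ in $L^1$.

For $f\in C_c^\infty(\R)$ let
\[
h(x)=\big(\ell-x+(1-\gamma)x^+\big)f'(x)+\cG f(x).
\]
This function is Lipschitz and does not depend on $\lambda$. It is the generator of $X$ applied to $f$, so $\mu_\ell(h)=0$. It\^o's formula and stationarity give, with all variables evaluated at time $0$,
\[
\E h(Y)=-\E(\cG_\lambda-\cG)f(Y)-\E\Big[\Lambda\big(f(Y-\lambda^{-1/\alpha})-f(Y)+\lambda^{-1/\alpha}f'(Y)\big)\Big].
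\]
By Lemma \ref{l:gen} and Taylor's formula,
\[
\e^{-1}\big(\E h(Y(0))-\mu_\ell(h)\big)\longrightarrow-\tfrac12\Sigma\,\mu_\ell(f'').
\]
We can choose $f$ with $\mu_\ell(f'')\ne0$. Otherwise $\mu_\ell$ would have an affine density on $\R$, which is impossible for a probability measure.
\end{proof}

\begin{example}\label{ex:pareto}
Let $B=1$ and $\PP(\xi>z)=\min\{1,c_-z^{-\alpha}\}$, with $c_-=(1-1/\alpha)^\alpha$. For $k\ge1$ we have $|J|\wedge k=|1-\xi\wedge(k+1)|$, and $2\int_0^kz\PP(|J|>z)\dif z=\E(|J|\wedge k)^2$. Expanding the square and letting $k\to\infty$ in \eqref{e:Sigma} gives
\[
\Sigma=2\int_0^\infty z\big(\PP(\xi>z)-c_-z^{-\alpha}\big)\dif z<0 .
\]
For exponential service and fixed $\ell$, the error thus has exact order $\lambda^{-\beta_\alpha}$ for every $\alpha\in(1,2)$.

The condition $\Sigma\ne0$ can also be met in the setting of Theorem \ref{t:poisson}, for every $\alpha$. Moving mass from an atom $k\ge2$ of $B$ equally to $k-1$ and $k+1$ preserves $b$ and $c_+$, and strictly increases $\Sigma$.
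\end{example}

\appendix

\section{Proofs of the lemmas in Section \ref{s:key}}\label{app:A}

\subsection{Proof of Lemma \ref{l:queue}}

A customer has left by her \emph{deadline}, the sum of her arrival, patience and service times. The number of customers who arrived by time $0$ and have a later deadline has finite mean. So the latest deadline among the customers who have arrived by a given batch epoch is finite. The next gap is independent of it and unbounded. With positive probability, therefore, all earlier deadlines pass before the next batch arrives. By ergodicity of the i.i.d.\ input, such gaps occur arbitrarily far in the past. Every version of the queue on $\R$ is empty just before the end of each of them. Starting empty there constructs the unique version. It is a shift-covariant function of the past input, so it is stationary.

Each customer is counted at most once by $K$ or $R$, so these processes have intensities at most $\lambda$. Together with the deadline bound, this shows that the stationary processes $N$, $\cI A$, $\cI K$, $\cI R$ and $\bF*Q$ have integrable suprema on $[0,1]$. By the Borel--Cantelli lemma, their paths are in $\cC$. The remaining growth claims follow from $\lambda^{1/\alpha}|V_t|\le N+\cI K$ and $\lambda^{1/\alpha}|M_t|\le\cI R+\gamma_2\bF*Q$.

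The number of busy servers is $N-Q=\cI K+\lambda^{1/\alpha}V$. Also $K(s,t]=A(s,t]-R(s,t]-Q(t)+Q(s)$. Hence
\[
N=\cI A-\cI R+F*Q+\lambda^{1/\alpha}V .
\]
Substituting $\cI A=\lambda+\lambda^{1/\alpha}\cI\hat A$ and $\cI R=\bF*(\Gamma Q)-\lambda^{1/\alpha}M$ gives \eqref{e:queue}.

Let $\mathcal F_t$ be generated by all arrivals, by the entries and abandonments up to time $t$, and by the service times of the customers who have entered by time $t$. A service time has no effect before its service starts. So it has law $F$ given the information revealed earlier, where simultaneous entries are revealed one at a time. The terms of $V_t(s)$ are thus martingale differences, with conditional variances at most $\bF(s-\tau_j)$. Each waiting customer abandons at her current hazard rate, so $R-\int\Gamma Q$ has martingale increments with bracket $\int\Gamma Q$. Finally, $\E[\Gamma(0)Q(0)]$ is the intensity of $R$, so it is at most $\min\{\lambda,\gamma_2\E Q(0)\}$. The variance bounds follow. \qed

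\subsection{Proof of Lemma \ref{l:res}}

\emph{Step 1: a random walk representation.} Suppose first that $D$ and $\varphi$ satisfy \eqref{e:lin}, are locally bounded, and vanish before some finite time. Put
\[
G(t)=-\int_{-\infty}^t\Gamma uD\dif s,\qquad H=G-uD .
\]
Then $-\bF*(\Gamma uD)=G-F*G$, so $D=\varphi+G-F*H$. Moreover $G'=\Gamma(H-G)$ almost everywhere. Hence $G=\mathsf EH$, where $\mathsf E$ is the probability kernel
\[
\mathsf Ef(t)=\int_{-\infty}^t\Gamma(s)\exp\Big(-\int_s^t\Gamma\Big)f(s)\dif s .
\]
Substituting into $H=G-uD$ gives
\[
H=-u\varphi+\mathsf PH,\qquad \mathsf Pf:=u\,(F*f)+(1-u)\,\mathsf Ef .
\]
Now $\mathsf P$ is a probability kernel, and its chain tends to $-\infty$. Thus $H=-\sum_{k\ge0}\mathsf P^k(u\varphi)$, and
\begin{equation}\label{e:rep}
D(t)=\varphi(t)+\mathsf EH(t)-F*H(t)=\varphi(t)+\int(u\varphi)(t-a)\,\Xi_t(\dif a).
\end{equation}
Here $\Xi_t$ is the difference of the expected occupation measures of two walks, written in the coordinate $a=t-s$. The first step has law $F$ for one walk and is drawn from $\mathsf E$ for the other. All later steps follow $\mathsf P$.

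In this coordinate the walks increase. Let $f_0(a)$ be the minimum of $\gamma_1\rme^{-\gamma_2a}$ and the density of the absolutely continuous part of $F$. Then $F_1=F-f_0\dif a$ has mass less than $1$. Whatever $u$ and $\Gamma$ are, the law $p$ of each step satisfies
\begin{equation}\label{e:steps}
f_0\dif a\le p\le F_1+2\gamma_2\rme^{-\gamma_1a}\dif a,\qquad p((a,\infty))\le T(a):=\bF(a)+\rme^{-\gamma_1a}.
\end{equation}
Since $F$ has finite variance, $\int(1+a)T(a)\dif a<\infty$.

\emph{Step 2: coupling.} We adapt the coupling of spread-out renewal processes (see \cite{Lindvall}) to these inhomogeneous walks. Three facts follow from \eqref{e:steps}.

First, each step exceeds a fixed positive length with probability bounded below. So the expected number of visits to any unit interval is at most $C$, from any starting point.

Second, let a walk run until it reaches or passes a level at distance $g$, and let $O$ be the overshoot. Summing over the unit interval containing the previous position gives
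\begin{equation}\label{e:over}
\PP(O>a)\le C\sum_{0\le i\le g}T(a+i)\le C(1+g)T(a).
\end{equation}
The first inequality gives $\E O\le C$, uniformly in $g$. Fix $g_0$ such that $\PP(O\le g_0)\ge1/2$ always.

Third, $f_0*f_0$ is continuous and nonzero. So for some $k$, the convolution power $f_0^{*k}$ is bounded below by a positive constant on an interval of length $g_0+1$. Two walks at distance at most $g_0$ can therefore be coupled to agree after $k$ steps each, with probability bounded below.

Run the two walks in rounds. Round $0$ consists of their first steps. In each later round, the lagging walk first moves until it reaches or passes the other. Then both make $k$ steps, with a maximal coupling of the endpoints. If the endpoints agree, the rounds stop and the walks move together. Each walk has the correct marginal law. Each round after round $0$ fails with conditional probability at most some $\vartheta\in(0,1)$.

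Let $E_j$ be the event that round $j$ is played, and let $d_j$ be the advance of the leading position in it. Then $d_j$ is at most an overshoot plus $2k$ steps, so its conditional mean is at most $C$. The distance $g_j$ between the walks at the start of round $j\ge1$ is at most $d_{j-1}$. Hence $\E[1+g_j;E_j]\le C\vartheta^j$. By \eqref{e:steps} and \eqref{e:over}, $\PP(E_j,\,d_j\ge a)\le C\vartheta^jT(ca)$. Conditioning on the rounds after round $i$ then gives
\[
\PP(E_j,\,d_i\ge a)\le C\vartheta^jT(ca),\qquad 0\le i\le j .
\]

All but $2k+1$ of the positions visited in round $j$ lie below the leading position at its start. By the first fact, the expected number of visits to $[a,a+1)$ in round $j$ is therefore at most $C\PP(E_j,\,d_0+\dots+d_j\ge a)$. Visits made after the meeting cancel in $\Xi_t$. We obtain
\[
|\Xi_t|([a,a+1))\le\eta(a):=C\sum_{j\ge0}(j+1)\vartheta^j\,T\Big(\frac{ca}{j+1}\Big),\qquad\sum_{i\ge0}(1+i)\eta(i)<\infty .
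\]

\emph{Step 3: one dominating measure.} The measure $\Xi_t$ is the difference of the two first-step laws, plus the image of $\Xi_t$ under one step of $\mathsf P$. By \eqref{e:steps} and Step 2,
\[
|\Xi_t|\le F+\eta_1(a)\dif a+F_1*|\Xi_t|,\qquad
\eta_1(a)=\gamma_2\rme^{-\gamma_1a}+C\sum_{0\le i\le a}\eta(i)\rme^{-\gamma_1(a-i)} .
\]
Since $|\Xi_t|$ is finite and $F_1$ has mass less than $1$, iteration gives
\[
|\Xi_t|\le\sum_{j\ge0}F_1^{*j}*(F+\eta_1\dif a).
\]
The right side has finite mass and finite first moment. Let $\rho$ be this measure plus a unit mass at $0$. Then \eqref{e:rep} has the asserted form.

\emph{Step 4: general inputs.} Let $\varphi\in\cC$. For the input $\varphi\I_{[-j,\infty)}$, a locally bounded solution vanishing before $-j$ exists, by contraction in the supremum norm on successive intervals of length $a_0$. By \eqref{e:rep}, these solutions converge pointwise as $j\to\infty$ and are dominated by $\rho*|\varphi|\in\cC$. Since $\bar\kappa$ has a finite first moment, the limit solves \eqref{e:lin}.

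Conversely, let $D\in\cC$ solve \eqref{e:lin}. Then $D\I_{[-j,\infty)}$ solves it with some input $\varphi_j$ that vanishes before $-j$. By dominated convergence $\varphi_j\to\varphi$ pointwise, and $\sup_j|\varphi_j|\in\cC$. So \eqref{e:rep} passes to the limit, which proves uniqueness. \qed

\subsection{Proofs of Lemmas \ref{l:Psi} and \ref{l:mono}}

If $x$ and $x'$ solve the nonlinear equation with inputs $y$ and $y'$, then $x-x'$ solves \eqref{e:lin} with input $y-y'$. The coefficient is the secant slope $(x^+-x'^+)/(x-x')\in[0,1]$, with $0/0=0$. This proves \eqref{e:Lip} and uniqueness. For existence, solve the equation with input $y\I_{[-j,\infty)}$ by contraction, as above. By \eqref{e:Lip}, the solutions are pointwise Cauchy and are dominated by $\rho*|y|$. Their limit is a solution. The map $\Psi$ commutes with shifts, and $\cI Z$ is stationary and integrable. Its paths are in $\cC$ by the law of large numbers. This proves Lemma \ref{l:Psi}.

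The first claim of Lemma \ref{l:mono} follows from \eqref{e:Lip}. The difference quotient $D$ vanishes before $\tau$ and solves \eqref{e:lin} with input $\bF(\cdot-\tau)$. On $[\tau,\tau+a_0]$ we get $\sup|D|\le1+\frac15\sup|D|$, so $|D|\le5/4$. It follows that $D\ge\frac45-\frac14>\frac12$ there. \qed

\subsection{Proof of Lemma \ref{l:second}}

For $\theta\in[0,1]$ put
\[
X^\theta=\Psi\big(y+\theta\varphi+\cI[Z(\cdot\vee t)]\big),\qquad u^\theta=\I_{\{X^\theta>0\}},\qquad\varphi^\sharp=\rho*|\varphi| .
\]
Let $D^\theta$ solve \eqref{e:lin} with input $\varphi$ and coefficient $u^\theta$. Then $|D^\theta|\le\varphi^\sharp$ and $|X^\theta-X^{\theta'}|\le|\theta-\theta'|\varphi^\sharp$. The function $\varphi^\sharp$ is deterministic, vanishes on $(-\infty,t]$, and is bounded on $(t,0]$.

Suppose that $D,D'$ solve \eqref{e:lin} with the same input $\varphi$ and coefficients $u,u'$. Their difference solves it with coefficient $u$ and input $\kappa*((u-u')D')$. Hence
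\begin{equation}\label{e:coef}
|D(0)-D'(0)|\le\int|u-u'|(-a)\,\varphi^\sharp(-a)\,\rho_1(\dif a).
\end{equation}

\emph{Step 1: a density bound.} For $s\in(t,0]$, use the largest jump of $Z$ in $(s-a,s)$, where $a=a_0\wedge(s-t)$. By \eqref{e:jump}, its conditional density is at most $\alpha/\zeta_*$. By Lemma \ref{l:mono}, the conditional density of $X^\theta(s)$ is at most $2\alpha/\zeta_*$. Therefore
\begin{equation}\label{e:dens}
\PP(|X^\theta(s)|\le z)\le Cw(s-t)\,z,\qquad z\ge0 .
\end{equation}

\emph{Step 2: Taylor's formula.} The quotient $(X^{\theta'}-X^\theta)/(\theta'-\theta)$ solves \eqref{e:lin} with input $\varphi$. Its coefficient can be taken equal to $u^\theta$ wherever $|X^\theta|>|\theta'-\theta|\varphi^\sharp$. By \eqref{e:coef}, \eqref{e:dens} and dominated convergence, its value at $0$ converges boundedly in probability to $D^\theta(0)$ as $\theta'\to\theta$. We may thus differentiate $\E h(X^\theta(0))$ and $\E[h'(X^\theta(0))D^0(0)]$ in $\theta$. With all variables evaluated at time $0$, this gives
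\begin{multline}\label{e:taylor}
U_t(y+\varphi)-U_t(y)-\E[h'(X^0)D^0]\\
=\int_0^1\E[h'(X^\theta)(D^\theta-D^0)]\dif\theta+\int_0^1(1-\theta)\,\E[h''(X^\theta)D^\theta D^0]\dif\theta .
\end{multline}
By Lemma \ref{l:res}, the linear term equals $\int\varphi(-a)\pi_{t,y}(\dif a)$ with $\pi_{t,y}=\E[h'(X^0(0))\Theta_0]$, where $\Theta_0$ corresponds to $u^0$.

The coefficients $u^\theta$ and $u^0$ differ only where $|X^0|\le\varphi^\sharp$. By \eqref{e:coef} and \eqref{e:dens}, the first integral in \eqref{e:taylor} is bounded in modulus by
\begin{equation}\label{e:first}
C\int_{[0,-t)}w(-t-a)\,\varphi^\sharp(-a)^2\,\rho_1(\dif a).
\end{equation}

\emph{Step 3: integration by parts.} Use the largest jump $\zeta$ in $(-a,0)$, where $a=a_0\wedge(-t)$. Condition on $\cH$, and write a subscript $z$ when $\zeta$ is given the value $z$. By Lemma \ref{l:mono}, $z\mapsto u_z^\theta(s)$ is nondecreasing for every $s\le0$. So the right side of \eqref{e:coef} telescopes along any partition of the $z$-axis. Both the supremum norm and the total variation of $z\mapsto D_z^\theta(0)$ are therefore at most
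\[
m=\int\varphi^\sharp(-a)\,\rho_1(\dif a).
\]

Let $v_z$ be the value at $0$ of the solution of \eqref{e:lin} with input $\bF(\cdot-\tau)$ and coefficient $u_z^\theta$. For $s\in[\tau,0]$, $X_{z'}^\theta(s)$ increases strictly to $X_z^\theta(s)$ as $z'\uparrow z$. So the secant slopes tend to $u_z^\theta(s)$. By \eqref{e:coef}, applied to this input, $v_z$ is the left derivative of the Lipschitz function $z\mapsto X_z^\theta(0)$. Thus $v_z\in[1/2,5/4]$. The same telescoping shows that its total variation is at most $C$.

The conditional density $p$ of $\zeta$ vanishes at $\pm\infty$ and has total variation $2\alpha/\zeta_*$. Hence $r(z)=p(z)D_z^\theta(0)D_z^0(0)/v_z$ vanishes at $\pm\infty$ and has total variation at most $Cm^2/\zeta_*$. Since $|h'|\le1$, integration by parts gives
\[
\big|\E[h''(X^\theta(0))D^\theta(0)D^0(0)\mid\cH]\big|
=\Big|\int r(z)\,\frac{\dif}{\dif z}h'(X_z^\theta(0))\dif z\Big|\le\frac{Cm^2}{\zeta_*}.
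\]
So the second integral in \eqref{e:taylor} is at most $Cw(-t)m^2$ in modulus. By the Cauchy--Schwarz inequality and the monotonicity of $w$, this is also bounded by \eqref{e:first}. Finally $(\varphi^\sharp)^2\le C\rho*\varphi^2$, so \eqref{e:first} is at most $C\cQ_t(\varphi^2)$. \qed

\subsection{Proof of Lemma \ref{l:gen}}

By \eqref{e:tail}, $\frac38z^2\PP(B>z)\le\int_{z/2}^zx\PP(B>x)\dif x\le C(1+z^{2-\alpha})$. The same holds for $\xi$, and the tail bounds follow.

For $J=B$, the integrability of $ze_\pm(z)$ is immediate. For $J=B-b\xi$, condition on $b\xi=y$ and compare $\PP(B>z+y)$ with $bc_+(z+y)^{-\alpha}$. This gives
\[
\int_0^\infty z|e_+(z)|\dif z\le C+c_+\E\int_0^\infty z\big(z^{-\alpha}-(z+b\xi)^{-\alpha}\big)\dif z\le C+C\,\E\xi^{2-\alpha}<\infty .
\]
The argument for $e_-$ is symmetric.

Both generators have the form $\int[g(x+z)-g(x)-zg'(x)]\nu(\dif z)$. Integrating by parts and rescaling, we get
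\[
(\cG_\lambda-\cG)g(x)=\e\sum_\pm\int_0^\infty\frac{g'(x\pm\lambda^{-1/\alpha}z)-g'(x)}{\pm\lambda^{-1/\alpha}}\,e_\pm(z)\dif z .
\]
This is at most $C\e\operatorname{Lip}(g')$ in modulus. Taking $L$ and $Z$ independent and differentiating $s\mapsto\E g(L(s)+Z(\Delta-s))$ proves the inequality. The last claim follows from the same formula by dominated convergence. \qed

\section{Proofs of the lemmas in Section \ref{s:renewal}}\label{app:B}

\subsection{Proof of Lemma \ref{l:arr}}

Let $(W_k)$ be a centered random walk whose steps have tails at most $Cz^{-\alpha}$. For integrable stopping times $\sigma,\sigma'$,
\begin{equation}\label{e:stop}
\E|W_\sigma-W_{\sigma'}|\le C\big(\E|\sigma-\sigma'|\big)^{1/\alpha}.
\end{equation}
To see this, put $x=\E|\sigma-\sigma'|$, split each step at modulus $z$, and center both parts. By Wald's identities, the small parts contribute at most $C(xz^{2-\alpha})^{1/2}$ and the large parts at most $Cxz^{1-\alpha}$. Take $z=x^{1/\alpha}$.

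Number the batches backwards from time $0$, and measure time in units of $b/\lambda$. Batch $j\ge1$ has size $B_j$ and lies at distance $\xi_0+\dots+\xi_{j-1}$. Here $\xi_1,\xi_2,\dots$ are copies of $\xi$, the variable $\xi_0$ has density $\PP(\xi>z)$, and all are independent. In particular $\PP(\xi_0>z)\le Cz^{1-\alpha}$. With $\theta=\lambda t/b$, the number of batches in $(-t,0]$ is the stopping time
\[
k_\theta=\min\{j\ge0:\xi_0+\dots+\xi_j\ge\theta\},
\]
and $\E k_\theta=\theta$ by stationarity.

Put $O=\xi_1+\dots+\xi_{k_\theta}-\theta$. By Wald's identity $\E O=0$, and $O\ge-(\xi_0\wedge\theta)$. So $\E|O|\le2\E(\xi_0\wedge\theta)\le C\theta^{2-\alpha}$. With $W_k=\sum_{j=1}^k(B_j-b\xi_j)$ we have
\[
A(-t,0]-\lambda t=W_{k_\theta}+bO,\qquad k_\theta-\theta=\sum_{j=1}^{k_\theta}(1-\xi_j)+O .
\]
Since $2-\alpha\le1/\alpha$, \eqref{e:stop} shows that both quantities have $L^1$ norm at most $C(1+\theta)^{1/\alpha}$. This gives the last claim of the lemma.

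Let $\Pi$ be an independent unit Poisson process. Let $L$ be the right-continuous version of $L(-t)=-\lambda^{-1/\alpha}W_{\Pi(\theta)}$, $t\ge0$. It has the required law. We have $\E|k_\theta-\Pi(\theta)|\le C(1+\theta)^{1/\alpha}$. A second use of \eqref{e:stop} gives
\[
\E|\hat A(-t)-L(-t)|\le C\lambda^{-1/\alpha}\big(\theta^{2-\alpha}+(1+\theta)^{1/\alpha^2}\big)\le C(1+t)\delta .
\]
The bound for $\cI\hat A-\cI L$ follows by integrating against $F$. \qed

\subsection{Proof of Lemma \ref{l:pat}}

Let $y=\ell+\cI\hat A+V+M$, a stationary process. For $z\ge1$, write $L=L'+L''$, where $L'$ and $L''$ are the compensated sums of the jumps of modulus at most $z$ and greater than $z$. Since $\nu_\lambda(\{|x|>r\})\le Cr^{-\alpha}$ for all $r>0$, and $\e\le1$,
\[
\E|\ell+\cI L'(0)+V(0)+M(0)|^2\le Cz^{2-\alpha},\qquad\E|\cI L''(0)|\le Cz^{1-\alpha}.
\]
Using $(|x|-z)^+\le x^2/z$ and Lemma \ref{l:arr}, we get $\E(|y(0)|-z)^+\le C(\delta+z^{1-\alpha})$. The case $z=1$ implies the same bound for $0<z<1$.

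By \eqref{e:queue}, $X_\lambda$ solves \eqref{e:lin} with input $y$, coefficient $\I_{\{X_\lambda>0\}}$ and the random function $\Gamma$. So $|X_\lambda|\le\rho*|y|$. Convexity and stationarity give
\begin{equation}\label{e:weak}
\E(|X_\lambda(0)|-z)^+\le C(\delta+z^{1-\alpha}),\qquad z>0 .
\end{equation}
In particular $\E|X_\lambda(0)|\le C$. Write $x=X_\lambda^+(0)$. Applying \eqref{e:weak} at the levels $z/2$ and $\PP(E)^{-1/\alpha}$ gives, for any event $E$,
\begin{equation}\label{e:ui}
\E[x;x\ge z]\le C(\delta+z^{1-\alpha}),\qquad\E[x;E]\le C\big(\delta+\PP(E)^{1-1/\alpha}\big).
\end{equation}

Let $H$ be the longest elapsed waiting time in the queue at time $0$, with $H=0$ if nobody waits. Then $|\Gamma(0)-\gamma|\le C(H\wedge1)$, so it suffices to bound $\int_0^1\E[x;H>a]\dif a$.

Fix $a\in(0,1)$, and put $\theta=\lambda a/b$ and $k=\lfloor\theta/4\rfloor$. Let $p>0$ be the probability that a patience time exceeds $1$. Consider the first customer of each of the $k$ latest batches. If $\theta\ge8$, let $E_a$ be the event that $k_\theta<k$, or that fewer than $pk/2$ of these customers have patience above $1$. If $\theta<8$, let $E_a$ be the whole space. For $\theta\ge8$, truncation at $\theta$ and Chebyshev's inequality give
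\[
\PP(E_a)\le\PP(\xi_0\ge\theta/2)+k\PP(\xi>\theta)+\frac{k\,\E(\xi\wedge\theta)^2}{(\theta/4)^2}+\frac Ck\le C\theta^{1-\alpha}.
\]
The final bound is trivial for $\theta<8$.

If $H>a$, then by FCFS nobody who arrived in $(-a,0]$ has entered service. Those with patience above $1$ are still waiting. So $Q(0)\ge pk/2\ge c\lambda a$ on $\{H>a\}\setminus E_a$. By \eqref{e:ui},
\[
\E[x;H>a]\le C\Big(\delta+(\lambda^{1-1/\alpha}a)^{1-\alpha}+(\lambda a)^{-(\alpha-1)^2/\alpha}\Big)\le C\delta\,a^{1-\alpha}.
\]
This is integrable on $(0,1)$, since $\alpha<2$. \qed

\subsection{Proof of Lemma \ref{l:dec}}

For $k\in\mathbb Z$ and $j\ge1$, let $\tau_{k,j}$ be the $j$-th entry time in $(k,k+1]$, and let $S_{k,j}$ be the service time that starts then. If there are fewer than $j$ entries, put $\tau_{k,j}=\infty$ and let $S_{k,j}$ be a new independent variable with law $F$. Let $\omega$ be an independent uniform variable on $(0,1)$. Put $\sigma_{k,j}=k+(j-\omega)/n$ for $j\le n$ and $\sigma_{k,j}=\infty$ for $j>n$. The family $(\sigma_j,S_j^*)$ consists of the pairs $(\sigma_{k,j},S_{k,j})$ with $j\le n$.

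Order the indices $(k,j)$ lexicographically. Under FCFS, the event that a given customer has index $(k,j)$ does not involve her service time. On that event, neither do $\tau_{k,j}$ and the pairs $(\tau_{k',j'},S_{k',j'})$ with earlier indices. Summing over customers shows that $S_{k,j}$ has law $F$ given $A$, $\Pi$, $\omega$, $\tau_{k,j}$ and the earlier pairs. This proves the independence claims. It also shows that the variables
\[
\chi_{k,j}=\chi(S_{k,j},s-\tau_{k,j})-\chi(S_{k,j},s-\sigma_{k,j})
\]
are orthogonal, where $\chi(S,-\infty)=0$. They vanish for $k\ge s$, and their sum is $\lambda^{1/\alpha}(V(s)-V^*(s))$.

For $r\in(k,k+1]$, put
\[
d_k(r)=\big|K(k,r]-\#\{j:\sigma_{k,j}\le r\}\big| .
\]
Recall that $K(k,r]=A(k,r]-R(k,r]-Q(r)+Q(k)$ and $\E R(k,k+1]\le\gamma_2\E Q(0)$. Lemmas \ref{l:arr} and \ref{l:pat}, with $|\lambda-n|\le\ell_0\lambda^{1/\alpha}$, give $\E d_k(r)\le C\lambda^{1/\alpha}$.

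If $\tau_{k,j}$ and $\sigma_{k,j}$ are both finite, the conditional variance of $\chi_{k,j}$ is at most $|F(s-\tau_{k,j})-F(s-\sigma_{k,j})|$. Both sequences are nondecreasing in $j$, so these bounds sum over $j$ to at most
\[
\int\I_{\{k<s-a<k+1\}}\,d_k(s-a)\,F(\dif a).
\]
Exactly one of the two times is finite for $d_k(k+1)$ values of $j$. For each of these, the conditional variance is at most $1-F(s-k-1)$. Summing over $k<s$ and taking expectations,
\[
\lambda^{2/\alpha}\,\E|V(s)-V^*(s)|^2\le C\lambda^{1/\alpha}\Big(1+\sum_{k<s}\big(1-F(s-k-1)\big)\Big)\le C\lambda^{1/\alpha}.
\]
This proves the lemma. \qed

\end{document}
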